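\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{center}
{\Large \textbf{Characterizing homogeneity via multiple maximum variance discrepancy: a sumset criterion for stationary kernels}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} The multiple maximum variance discrepancy (MMVD) compares $k$ distributions through their centered kernel covariance operators. We ask for which stationary kernels its vanishing forces the distributions to be equal. The answer depends on the additive structure of the support $S$ of the spectral measure. For a kernel on $\R^d$ with a spectral density, the MMVD separates all absolutely continuous distributions if and only if $S+S$ is dense, whereas mean embeddings require $S=\R^d$. It separates all those that mean embeddings separate if and only if $S\subset\overline{S+S}$. We also obtain exact criteria for mixed spectra, for the metrization of weak convergence and for the consistency of the permutation test. The main tool, valid for functional variables, is a formula that recovers the characteristic function from the covariance operator at any three frequencies $s$, $t$, $s+t$ of $S$.

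\section{Introduction}

Kernel methods compare distributions $\PP_1,\cdots,\PP_k$ through their images in a reproducing kernel Hilbert space (RKHS). The maximum mean discrepancy (MMD) of \cite{gretton12} and its $k$-sample generalization (GMMD, \cite{balogoun21}) use the mean embeddings. In order to find differences that the MMD misses, Makigusa \cite{makigusa} replaced the means by the centered covariance operators, which gives the maximum variance discrepancy (MVD). Balogoun and Nkiet \cite{balogoun24} extended it to $k$ functional variables, and used the resulting MMVD for testing
\[
\mathscr{H}_0\,:\,\PP_1=\cdots=\PP_k\quad\textrm{against}\quad\mathscr{H}_1\,:\,\PP_j\neq\PP_\ell\textrm{ for some }(j,\ell).
\]
The MMVD vanishes under $\mathscr{H}_0$. Consistency of the test depends on the converse, which is not established in \cite{balogoun24,makigusa}. The lack of a validity condition for the MVD is pointed out in \cite{bonnier}.

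For mean embeddings the corresponding question is settled: a continuous stationary kernel on $\R^d$ is characteristic if and only if the support $S$ of its spectral measure is $\R^d$ (\cite{sriperumbudur}, Theorem 9). The \emph{uncentered} covariance operator of a kernel $K$ is the mean embedding of $K^2$ (see \cite{bach}), so it is injective exactly when $S+S$ is dense. The same gain of frequencies underlies sparse sensor arrays \cite{pal}. For universal kernels, stronger separation properties of this operator are proved in \cite{santoro}. These results use linearity in the distribution, which centering destroys. Among nonlinear embeddings, the whole sequence of kernelized cumulants \cite{bonnier} and the family of kernel quantiles \cite{naslidnyk} are known to determine the distribution. We know of no necessary and sufficient condition for the centered covariance operator alone.

This paper provides such conditions. For kernels with a spectral density and absolutely continuous distributions, they read
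\begin{eqnarray*}
\big(\textrm{MMVD}=0\ \Rightarrow\ \textrm{GMMD}=0\big)&\Longleftrightarrow& S\subset\overline{S+S},\\
\big(\textrm{MMVD}=0\ \Rightarrow\ \mathscr{H}_0\big)&\Longleftrightarrow& \overline{S+S}=\R^d.
\end{eqnarray*}
Thus the MMVD test can be consistent against all such alternatives with a spectrum of arbitrarily small measure. With other kernels it misses fixed alternatives that the GMMD detects. When the spectral measure has atoms a finer condition appears, and it is no longer enough that $K^2$ be characteristic.

Section 2 gives the spectral form of the MMVD. The results are stated in Section 3 and applied to several kernels in Section 4. The proofs are gathered in Section 5.

\section{Spectral form of the MMVD}

This section fixes the notation and defines the two properties to be studied.

\bigskip

\noindent Let $\X$ be a separable Hilbert space with norm $\vert\cdot\vert$, let $K$ be a kernel on $\X$ with RKHS $\mathcal{H}$, and put $\Phi(x)=K(x,\cdot)$. Throughout the paper we assume:

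\bigskip

\noindent $(\mathscr{A}_1)$ : $K(x,y)=\int_\X e^{i\langle\omega,x-y\rangle}d\Lambda(\omega)$, where $\Lambda$ is a nonzero, finite and symmetric Borel measure with $\Lambda(\{0\})=0$.

\bigskip

\noindent An atom at the origin would only add a constant to $K$, which changes none of the discrepancies below. So, by Bochner's theorem, $(\mathscr{A}_1)$ covers all nonconstant continuous stationary kernels on $\R^d$. We denote by $S$ the support of $\Lambda$ and put $S^*=S\setminus\{0\}$. If $0\in S$, then $0$ is an accumulation point of $S$.

For a finite positive measure $\PP$ with Fourier transform $\varphi_\PP(\omega)=\int e^{i\langle\omega,x\rangle}d\PP(x)$, we put
\[
m_\PP=\int\Phi\,d\PP,\qquad V_\PP=\int\Phi^{\otimes2}d\PP-m_\PP^{\otimes2},
\]
\[
c_\PP(s,t)=\varphi_\PP(s+t)-\varphi_\PP(s)\varphi_\PP(t).
\]
Given positive weights $\pi_1,\cdots,\pi_k$ with sum $1$, the discrepancies of \cite{balogoun21,balogoun24} are
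\[
\textrm{GMMD}^2=\sum_{j\neq\ell}\pi_\ell\Vert m_{\PP_j}-m_{\PP_\ell}\Vert_{\mathcal{H}}^2,\qquad
\textrm{MMVD}^2=\sum_{j\neq\ell}\pi_\ell\Vert V_{\PP_j}-V_{\PP_\ell}\Vert^2,
\]
where $\Vert\cdot\Vert$ is the Hilbert-Schmidt norm.

By $(\mathscr{A}_1)$, the map $\Phi(x)\mapsto e^{i\langle\cdot,x\rangle}$ preserves inner products. It extends to an isometry of $\mathcal{H}$ into $L^2(\Lambda)$ which sends $m_\PP$ to $\varphi_\PP$, and whose tensor square sends $V_\PP$ to $c_\PP$. Hence
\begin{equation}\label{norms}
\Vert m_\PP-m_\QQ\Vert_{\mathcal{H}}^2=\int\vert\varphi_\PP-\varphi_\QQ\vert^2d\Lambda,\quad
\Vert V_\PP-V_\QQ\Vert^2=\iint\vert c_\PP-c_\QQ\vert^2d\Lambda\,d\Lambda.
\end{equation}
Since the integrands are continuous,
\begin{equation}\label{equiv}
m_\PP=m_\QQ\Leftrightarrow\varphi_\PP=\varphi_\QQ\textrm{ on }S,\qquad
V_\PP=V_\QQ\Leftrightarrow c_\PP=c_\QQ\textrm{ on }S\times S.
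\end{equation}

\begin{definition}
Let $\mathscr{P}$ be a class of distributions. The kernel $K$ is mean-determining on $\mathscr{P}$ if, for all $\PP_1,\cdots,\PP_k$ in $\mathscr{P}$, $\mathrm{MMVD}=0$ implies $\mathrm{GMMD}=0$. It is variance-characteristic on $\mathscr{P}$ if $\mathrm{MMVD}=0$ implies $\mathscr{H}_0$.
\end{definition}

\noindent These properties depend neither on $k\geqslant2$ nor on the weights, so it suffices to consider pairs $(\PP,\QQ)$. We call a distribution \emph{nondegenerate} if it gives mass zero to every closed affine hyperplane. Examples are the absolutely continuous distributions on $\R^d$ and the Gaussian distributions with injective covariance operator.

\section{Characterizing homogeneity}

We first consider functional variables, then give exact criteria in finite dimension, and finally draw the consequences for the test.

\subsection{Functional variables}

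Everything rests on the following inversion formula.

\begin{lem}\label{inv}
Let $\PP$ be a distribution, $(s,t)\in\X^2$ and $u=s+t$. Put
\begin{eqnarray*}
\Delta_\PP(s,t)&=&c_\PP(s,-s)\,c_\PP(t,-t)-\vert c_\PP(s,t)\vert^2,\\
N_\PP(s,t)&=&c_\PP(s,t)\,c_\PP(u,-u)+c_\PP(u,-s)\,c_\PP(u,-t).
\end{eqnarray*}
Then
\begin{equation}\label{formula}
\Delta_\PP(s,t)\,\varphi_\PP(u)=N_\PP(s,t).
\end{equation}
Moreover, $\Delta_\PP(s,t)>0$ if and only if $1$, $e^{i\langle s,\cdot\rangle}$ and $e^{-i\langle t,\cdot\rangle}$ are linearly independent in $L^2(\PP)$. This holds when $\PP$ is nondegenerate and $s$, $t$, $u$ are nonzero.
\end{lem}

\noindent When $s$, $t$ and $u$ all belong to $S$, both $\Delta_\PP(s,t)$ and $N_\PP(s,t)$ are functions of $V_\PP$. Algebraically, \eqref{formula} is a complex form of Yule's expression of a correlation through three partial correlations \cite{yule}, or of the rule giving the sides of a spherical triangle from its angles.

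\begin{thm}\label{hilbert}
(i) Assume that $S\cap(S^*+S^*)$ is dense in $S$ and that one of $\PP_1,\cdots,\PP_k$ is nondegenerate. Then $\mathrm{MMVD}=0$ if and only if $\varphi_{\PP_1},\cdots,\varphi_{\PP_k}$ coincide on $S+S$, and in that case $\mathrm{GMMD}=0$.

\noindent(ii) Assume that $S$ is compact and $0\notin S$. Then $K$ is mean-determining on the nondegenerate distributions if and only if $S\subset S+S$.
\end{thm}

\begin{remark}
In infinite dimension, the Gaussian kernel used in \cite{balogoun24} does not satisfy $(\mathscr{A}_1)$, but it is characteristic \cite{wynne}. Any bounded characteristic kernel behaves as if $S=\X$. Indeed, $V_\PP f$ is the embedding of the measure $(f-\int fd\PP)\PP$, which has mass zero. So $V_\PP=V_\QQ$ gives $\mathrm{Cov}_\PP(f,g)=\mathrm{Cov}_\QQ(f,g)$ for $f\in\mathcal{H}$ and bounded $g$. The same argument applied to $g$ extends this to all bounded $f$. Thus $c_\PP=c_\QQ$ everywhere, and Lemma \ref{inv} applies.
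\end{remark}

\subsection{Exact criteria in finite dimension}

Let now $\X=\R^d$. Frequencies escaping to infinity must also be taken into account, so we introduce
\[
\Sigma=\bigcup_{\varepsilon>0}\overline{S_\varepsilon+S_\varepsilon},\quad\textrm{where}\quad S_\varepsilon=\{s\in S\,:\,\vert s\vert\geqslant\varepsilon\}.
\]
One has $0\in S^*+S^*\subset\Sigma\subset\overline{S+S}$. For the necessity of our conditions we use:

\bigskip

\noindent $(\mathscr{A}_2)$ : either $0$ is not a boundary point of $S$, or each nonempty relatively open subset of $S$ has positive Lebesgue measure or contains an isolated point of $S$.

\bigskip

\noindent This holds whenever $\Lambda$ is the sum of an absolutely continuous measure and of a measure with locally finite support. It therefore covers square integrable kernels, periodic kernels, and sums of these two types.

\begin{thm}\label{main}
Assume $(\mathscr{A}_2)$. On the class of absolutely continuous distributions:

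\noindent(i) $K$ is mean-determining if and only if $S\cap\Sigma$ is dense in $S$;

\noindent(ii) $K$ is variance-characteristic if and only if $S\cap\Sigma$ is dense in $S$ and $S+S$ is dense in $\R^d$.

\noindent These conditions remain sufficient without $(\mathscr{A}_2)$. If $\Lambda$ has a density, or if $0\notin S$, they reduce to $S\subset\overline{S+S}$ and to $\overline{S+S}=\R^d$ respectively.
\end{thm}

\noindent No kernel is variance-characteristic on all distributions, because
\begin{equation}\label{swap}
p\,\delta_x+(1-p)\,\delta_y\quad\textrm{and}\quad(1-p)\,\delta_x+p\,\delta_y,\qquad p\in[0,1],
\end{equation}
have the same operator $p(1-p)(\Phi(x)-\Phi(y))^{\otimes2}$. The next theorem tells when these are the only exceptions. Let $\mathscr{P}_3$ be the class of distributions whose support has at least three points.

\begin{thm}\label{all}
Assume that $\Lambda$ has a density.

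\noindent(i) Suppose that this density is continuous or that $0\in S$. The pairs \eqref{swap} are the only pairs of distinct distributions with $V_\PP=V_\QQ$ if and only if $S+S$ is dense in $\R^d$.

\noindent(ii) The map $(\PP,\QQ)\mapsto\Vert V_\PP-V_\QQ\Vert$ is a metric on $\mathscr{P}_3$ which induces weak convergence if and only if $S+S$ is dense in $\R^d$ and $0\in S$.
\end{thm}

\begin{remark}
Among kernels with a spectral density, the MMD metrizes weak convergence as soon as it is a metric (see \cite{simon}). This fails for the MVD, as $S=\{\omega:\vert\omega\vert\geqslant1\}$ shows.
\end{remark}

\noindent For periodic kernels, the inclusion $S\subset S+S$ has an exact quantitative counterpart.

\begin{thm}\label{periodic}
Assume that $S\subset\Z^d$ and put $\lambda_s=\Lambda(\{s\})$. The following are equivalent:

\noindent(i) there exists $C$ such that $\lambda_u\leqslant C\sum_{s+t=u}\lambda_s\lambda_t$ for all $u\in\Z^d$;

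\noindent(ii) for every absolutely continuous $\PP$ there exists $\kappa>0$ such that, for all distributions $\QQ$, $\Vert V_\PP-V_\QQ\Vert\geqslant\kappa\Vert m_\PP-m_\QQ\Vert_{\mathcal{H}}$.
\end{thm}

\subsection{Consistency of the permutation test}

Consider independent i.i.d. samples of sizes $n_1,\cdots,n_k$ from $\PP_1,\cdots,\PP_k$, with empirical distributions $\widehat\PP_j$. Put $n=\sum_jn_j$ and $\pi_j=n_j/n$, and assume:

\bigskip

\noindent $(\mathscr{A}_3)$ : for each $j$, $\pi_j\rightarrow\rho_j\in]0,1[$ as $n\rightarrow+\infty$.

\bigskip

\noindent The statistic of \cite{balogoun24} is $\widehat T_n=\sum_{j\neq\ell}\pi_\ell\Vert V_{\widehat\PP_j}-V_{\widehat\PP_\ell}\Vert^2$. For $\alpha\in]0,1[$, the MMVD test rejects $\mathscr{H}_0$ when $\widehat T_n$ exceeds the $(1-\alpha)$-quantile of its permutation distribution. The GMMD test is defined likewise from the empirical mean embeddings.

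\begin{thm}\label{test}
Assume $\X=\R^d$, $(\mathscr{A}_2)$ and $(\mathscr{A}_3)$, and consider fixed absolutely continuous alternatives.

\noindent(i) The MMVD test is consistent against all of them if and only if the condition of Theorem \ref{main}(ii) holds.

\noindent(ii) If $S\cap\Sigma$ is dense in $S$, it is consistent whenever $\mathrm{GMMD}>0$. Otherwise, for every $\eta>0$, there is an alternative against which its limiting power is less than $\alpha+\eta$, while the GMMD test is consistent.
\end{thm}

\section{Examples}

The first five examples apply the criteria. The last one shows the role of $(\mathscr{A}_2)$.

\bigskip

\noindent\textbf{Example 1 : additive kernels for curves.} Write $L^2([0,1])=E_1\oplus E_2$, where $E_1$ and $E_2$ consist of the functions carried by $[0,1/2]$ and by $[1/2,1]$. Let $A_r$ be a Hilbert-Schmidt operator with null space $E_r^\perp$, and let
\[
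K(x,y)=\exp\left(-\vert A_1(x-y)\vert^2/2\right)+\exp\left(-\vert A_2(x-y)\vert^2/2\right).
\]
Here $S=E_1\cup E_2$, so the GMMD only compares each half of the curves separately. Since $u=u/2+u/2$ and $S+S=\X$, Theorem \ref{hilbert} shows that the MMVD separates all nondegenerate distributions of whole curves.

\bigskip

\noindent\textbf{Example 2 : random Fourier features.} Let $S=\{\pm\omega_1,\cdots,\pm\omega_q\}$, where the $\omega_r$ are i.i.d. with an atomless distribution on $\X$. Almost surely $S\cap(S+S)=\emptyset$, so $K$ is not mean-determining. It becomes so once the frequencies $\pm2\omega_r$ are added.

\bigskip

\noindent\textbf{Example 3 : band-pass kernels.} Let $S=\{\omega\in\R^d:a\leqslant\vert\omega\vert\leqslant b\}$ with $0<a<b$. For $d=1$, $S+S$ is the union of $[a-b,b-a]$ and $\pm[2a,2b]$, so $K$ is mean-determining if and only if $b\geqslant3a$. For $d\geqslant2$ every isotropic kernel is mean-determining, since a vector is the sum of its two rotations by $\pm\pi/3$ in a plane containing it.

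\bigskip

\noindent\textbf{Example 4 : thin spectra.} Let $(q_r)$ be dense in $\R^d$, and choose $w_r$ with $\vert w_r\vert\geqslant r+\vert q_r\vert$. Take a spectral density whose support is a union of small balls centered at $0$, $\pm w_r$ and $\pm(q_r-w_r)$. The measure of $S$ can be arbitrarily small, and yet the MVD metrizes weak convergence on $\mathscr{P}_3$.

\bigskip

\noindent\textbf{Example 5 : loss of information by centering.} On $\R$, let
\[
K(x,y)=\frac{\sin(x-y)}{x-y}+\sum_{r\geqslant0}2^{-r}\cos\big((2r+1)(x-y)\big).
\]
Then $S=[-1,1]\cup(2\Z+1)$ and $S+S=\R$, so the uncentered covariance operator determines the distribution. But the isolated point $3$ of $S$ is not in $\Sigma$. Hence $K$ is not even mean-determining.

\bigskip

\noindent\textbf{Example 6 : Theorem \ref{main}(i) fails without $(\mathscr{A}_2)$.} On $\R$, let $S=Z\cup T\cup(-T)$, where
\[
T=\Big\{10+\sum_{r\geqslant1}\epsilon_r10^{-r}:\epsilon_r\in\{0,1\}\Big\},\qquad Z=\{0\}\cup\bigcup_{r\geqslant1}(\pm I_r),
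\]
and $I_r=10^{-r}[3/2,8]$. A nonzero element of $T-T$ has its modulus in some interval $10^{-r}[8/9,10/9]$, so it is not in $Z$. Therefore $T\cap\Sigma=\emptyset$.

Nevertheless $K$ is mean-determining. Let $V_\PP=V_\QQ$ with $\PP$ absolutely continuous, and put $D=\varphi_\PP-\varphi_\QQ$. The interior of $Z$ lies in $S^*+S^*$, so $D=0$ on $Z$ by Lemma \ref{inv}. Then \eqref{equiv} gives $D(t+z)=D(t)\varphi_\PP(z)$ on $T\times Z$. Suppose that $D$ does not vanish identically on $T$. For each $\tau=10^{-r}$ with $r$ large, there are points $t$ and $t+\tau$ of $T$ where $D\neq0$, and
\[
D(t)\,\varphi_\PP(z+\tau)=D(t+\tau)\,\varphi_\PP(z)\quad\textrm{whenever }z\in Z,\ z+\tau\in Z.
\]
Taking $z=-\tau/2$ gives $\vert D(t)\vert=\vert D(t+\tau)\vert$, so $\vert\varphi_\PP(z+\tau)\vert=\vert\varphi_\PP(z)\vert$ for all these $z$. As $\tau$ is arbitrarily small, $\vert\varphi_\PP\vert$ is constant on each $I_r$. Taking $z=\tau/2$ shows that the constants on $I_r$ and $I_{r+1}$ agree for large $r$. By continuity at $0$ they equal $1$, which is impossible. We leave open the problem of finding an exact criterion for spectra that violate $(\mathscr{A}_2)$.

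\section{Proofs}

\subsection{Proof of Lemma \ref{inv}}

Put $a=\varphi_\PP(s)$, $b=\varphi_\PP(t)$ and $g=\varphi_\PP(u)$. Then
\begin{eqnarray*}
\Delta_\PP(s,t)&=&(1-\vert a\vert^2)(1-\vert b\vert^2)-\vert g-ab\vert^2\\
&=&1-\vert a\vert^2-\vert b\vert^2-\vert g\vert^2+ab\bar g+\bar a\bar bg,\\
N_\PP(s,t)&=&(g-ab)(1-\vert g\vert^2)+(b-g\bar a)(a-g\bar b)\\
&=&g\left(1-\vert a\vert^2-\vert b\vert^2-\vert g\vert^2+ab\bar g+\bar a\bar bg\right),
\end{eqnarray*}
which proves \eqref{formula}. Let $X\sim\PP$, $Z_1=e^{i\langle s,X\rangle}$ and $Z_2=e^{-i\langle t,X\rangle}$. The number $\Delta_\PP(s,t)$ is the determinant of the covariance matrix of $(Z_1,Z_2)$. It is positive unless a nontrivial relation $\beta_0+\beta_1Z_1+\beta_2Z_2=0$ holds almost surely.

Suppose that such a relation holds. If a coefficient is zero, one of $Z_1$, $Z_2$, $Z_1\overline{Z_2}$ is constant. Otherwise, $\vert\beta_0+\beta_1Z_1\vert=\vert\beta_2\vert$ leaves at most two values for $Z_1$. When $s$, $t$, $u$ are nonzero, $\PP$ is in both cases carried by countably many hyperplanes, so it is not nondegenerate.

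\subsection{Distributions with the same covariance operator}

The counterexamples are modulations of a band-limited distribution, a device used for the MMD in \cite{sriperumbudur}. Here we take two opposite modulations, so that the quadratic terms cancel.

\begin{lem}\label{blind}
Let $\LL$ be a symmetric distribution with characteristic function $h$, and let $u\in\X$. Assume that $h(u)=h(2u)=0$ and that
\begin{equation}\label{star}
h(s+t-u)=h(s-u)h(t)+h(s)h(t-u)\quad\textrm{for all }s,t\in S^*.
\end{equation}
Then, for $\theta\in[-1,1]$, $d\LL_\theta(x)=(1+\theta\cos\langle u,x\rangle)\,d\LL(x)$ defines a distribution such that $\varphi_{\LL_\theta}(u)=\theta/2$ and $V_{\LL_\theta}=V_{\LL_{-\theta}}$.
\end{lem}

\noindent\textit{Proof.} We have $\varphi_{\LL_\theta}(\omega)=h(\omega)+\frac\theta2\big(h(\omega-u)+h(\omega+u)\big)$, which equals $1$ at $0$ and $\theta/2$ at $u$. By symmetry, \eqref{star} also holds with $-u$ in place of $u$. For $s,t\in S^*$, these two identities show that the quadratic polynomial $\theta\mapsto c_{\LL_\theta}(s,t)$ has no linear term. This polynomial is zero if $s=0$ or $t=0$. We conclude by \eqref{equiv}.\hfill$\square$

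\bigskip

\noindent On $\R^d$ we will use the product of Fej\'er densities whose characteristic function is
\[
h_\varepsilon(\omega)=\prod_{r=1}^d\big(1-\sqrt d\,\vert\omega_r\vert/\varepsilon\big)_+ .
\]
It satisfies $h_\varepsilon(\omega)=0$ for $\vert\omega\vert\geqslant\varepsilon$.

\subsection{Proof of Theorem \ref{hilbert}}

(i) Let $V_\PP=V_\QQ$ with $\PP$ nondegenerate, and let $u=s+t$ with $s,t,u\in S^*$. By \eqref{equiv} and the symmetry of $S$, we have $N_\PP(s,t)=N_\QQ(s,t)$ and $\Delta_\PP(s,t)=\Delta_\QQ(s,t)$. The latter number is positive, so \eqref{formula} gives $\varphi_\PP(u)=\varphi_\QQ(u)$. This equality is trivial at $0$, and by density it holds on $S$. Thus $m_\PP=m_\QQ$, and $c_\PP=c_\QQ$ then gives $\varphi_\PP=\varphi_\QQ$ on $S+S$. Conversely, equality on $S+S$ implies equality on $S$ by density, hence $c_\PP=c_\QQ$ on $S\times S$.

\bigskip

\noindent(ii) Sufficiency follows from (i). Let $u\in S\setminus(S+S)$. The compact set $S\cup(S+S-u)$ does not contain $0$. So there exist $\varepsilon>0$ and a finite-rank orthogonal projector $\Pi$ such that $\vert\Pi\omega\vert\geqslant\varepsilon$ on this set. Let $\LL$ be the product of the distribution with characteristic function $h_\varepsilon$ on the range of $\Pi$ and of a centered Gaussian distribution with injective covariance on its null space. It is nondegenerate, and its characteristic function vanishes on $S$, on $S+S-u$ and at $2u$. Both sides of \eqref{star} are then zero. By Lemma \ref{blind}, the nondegenerate distributions $\LL_1$ and $\LL_{-1}$ have the same covariance operator and different mean embeddings.

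\subsection{Proof of Theorem \ref{main}}

\noindent\textbf{First step:} the conditions are sufficient.

\bigskip

\noindent Let $V_\PP=V_\QQ$ with $\PP$ absolutely continuous, and let $u\in S^*\cap\Sigma$. Choose $\varepsilon>0$ and $s_r,t_r\in S_\varepsilon$ with $s_r+t_r\rightarrow u$. Then $\Delta_\PP(s_r,t_r)=\Delta_\QQ(s_r,t_r)$. The functions $c_\PP$ and $c_\QQ$ are bounded, uniformly continuous and equal on $S\times S$. Since $u\in S$, it follows that $N_\PP(s_r,t_r)-N_\QQ(s_r,t_r)\rightarrow0$. By \eqref{formula},
\[
\Delta_\PP(s_r,t_r)\,(\varphi_\PP-\varphi_\QQ)(s_r+t_r)\longrightarrow0.
\]
Along a subsequence, one of two cases occurs. If $(s_r,t_r)\rightarrow(s,t)$, then $s$, $t$, $s+t$ are nonzero and $\Delta_\PP(s_r,t_r)\rightarrow\Delta_\PP(s,t)>0$. If $\vert s_r\vert$ and $\vert t_r\vert$ tend to infinity, the Riemann-Lebesgue lemma gives $\Delta_\PP(s_r,t_r)\rightarrow1-\vert\varphi_\PP(u)\vert^2>0$. In both cases $\varphi_\PP(u)=\varphi_\QQ(u)$.

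If $S\cap\Sigma$ is dense in $S$, we obtain $\varphi_\PP=\varphi_\QQ$ on $S$, and then on $S+S$. If $S+S$ is also dense in $\R^d$, then $\PP=\QQ$.

\bigskip

\noindent\textbf{Second step:} if $u\notin\Sigma$, and if $0$ and $u$ are not both accumulation points of $S$, then Lemma \ref{blind} applies to $u$ and $h=h_\varepsilon$ for small $\varepsilon$.

\bigskip

\noindent Note that $u\neq0$. We can choose $\varepsilon\in]0,\vert u\vert[$ such that:

\smallskip

(a) $\vert s\vert\geqslant\varepsilon$ for all $s\in S^*$, or $\vert s-u\vert\geqslant\varepsilon$ for all $s\in S\setminus\{u\}$;

(b) $\vert s+t-u\vert\geqslant\varepsilon$ for all $s,t\in S^*\setminus\{u\}$.

\smallskip

\noindent Property (a) restates the hypothesis on accumulation points. If (b) failed for every $\varepsilon$, we would have $s_r+t_r\rightarrow u$ with $s_r,t_r\in S^*\setminus\{u\}$. Since $u\notin\Sigma$, along a subsequence one term would tend to $0$ and the other to $u$, against the hypothesis.

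Now $h(u)=h(2u)=0$. If $s=u$, both sides of \eqref{star} equal $h(t)$, and the case $t=u$ is symmetric. In the remaining case the left side vanishes by (b) and the right side by (a).

\bigskip

\noindent\textbf{Third step:} the conditions are necessary.

\bigskip

\noindent Suppose that a nonempty relatively open set $T\subset S$ does not meet $\Sigma$; in particular $0\notin T$. We look for a point $u\in T$ to which the second step applies. If $0\notin S$, any point of $T$ will do. If $0$ is interior to $S$, every nonzero accumulation point $u$ of $S$ can be written $u'+(u-u')$ with both terms in $S^*$. Hence all points of $T$ are isolated in $S$.

There remains the case where $0$ is a boundary point of $S$. If $T$ had positive measure, $T-T$ would be a neighbourhood of $0$ by Steinhaus' theorem. It would contain a point of $S^*$, and $T$ would meet $S^*+S^*$. So, by $(\mathscr{A}_2)$, $T$ contains an isolated point of $S$.

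In all cases, Lemma \ref{blind} provides absolutely continuous distributions $\LL_{\pm\theta}$, $\theta\in]0,1]$, with equal covariance operators. Their mean embeddings differ because $u\in S$. Thus $K$ is neither mean-determining nor variance-characteristic.

If $S+S$ is not dense, take $u\notin\overline{S+S}$. Then $0$ and $u$ cannot both belong to $S$, and the second step shows that $K$ is not variance-characteristic.

\bigskip

\noindent Finally, if $0\notin S$, then $\Sigma=\overline{S+S}$. If $0\in S$ and $\Lambda$ has a density, then $S\subset S+S$, and the above use of Steinhaus' theorem shows that $S\cap\Sigma$ is dense in $S$. This gives the reduced conditions.

\subsection{Proof of Theorem \ref{all}}

In both parts, the density of $S+S$ is necessary by Theorem \ref{main}. We assume it from now on.

\bigskip

\noindent(i) Let $T$ be a nonempty, bounded and relatively open subset of $S$. We claim that
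\[
\Omega_T=\{(s,t)\in S\times S\,:\,s+t\in T\}
\]
has positive Lebesgue measure. If the spectral density is continuous, it is positive on an open set $U$ whose closure is $S$. Then $U+U$ is dense, so it meets the nonempty open set $T\cap U$, and $\Omega_T$ has nonempty interior. If $0\in S$, we use that the measure of $T\cap(T-s)$ is continuous in $s$ and positive at $s=0$. It is therefore positive on a ball around $0$. This ball meets $S$ in a set of positive measure, and Fubini's theorem proves the claim.

Let $V_\PP=V_\QQ$, and suppose that the support of $\PP$ contains three distinct points $x_1,x_2,x_3$. The determinant with rows $(1,e^{i\langle s,x_r\rangle},e^{-i\langle t,x_r\rangle})$, $r=1,2,3$, is a signed sum of six distinct characters of $(s,t)$. It is a nonzero analytic function, so Lemma \ref{inv} gives $\Delta_\PP>0$ almost everywhere. Applying \eqref{formula} at a point of $\Omega_T$ where $\Delta_\PP>0$, we find a point of $T$ where $\varphi_\PP=\varphi_\QQ$. As $T$ is arbitrary, this equality holds on $S$, then on $S+S$, and $\PP=\QQ$.

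By symmetry, it remains to treat the case where both supports have at most two points. Since $S$ has positive measure, the vectors $\Phi(x)$, $x\in\R^d$, are linearly independent. So $p(1-p)(\Phi(x)-\Phi(y))^{\otimes2}$ is zero only for a Dirac measure, and otherwise it determines $\{x,y\}$ and $p(1-p)$. This leaves exactly the pairs \eqref{swap}.

\bigskip

\noindent(ii) Suppose that $0\in S$. By (i), we have a metric on $\mathscr{P}_3$. Weak convergence implies convergence in this metric, by \eqref{norms} and dominated convergence.

Conversely, let $\Vert V_{\QQ_r}-V_\PP\Vert\rightarrow0$ with $\PP\in\mathscr{P}_3$. Let $\QQ$ be the vague limit of a subsequence, and let $q$ be its mass. By the Riemann-Lebesgue lemma each $\Phi(x)$ vanishes at infinity, and so does every element of $\mathcal{H}$. Thus $\langle V_{\QQ_r}f,g\rangle_{\mathcal{H}}\rightarrow\langle V_\QQ f,g\rangle_{\mathcal{H}}$ along the subsequence, for all $f,g\in\mathcal{H}$, and $V_\QQ=V_\PP$. Evaluating \eqref{equiv} at $(0,0)$ gives $q-q^2=0$. Since $V_\PP\neq0$, we get $q=1$, and (i) yields $\QQ=\PP$. Hence $\QQ_r\rightarrow\PP$ weakly.

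Suppose now that $0\notin S$, and choose $\varepsilon>0$ with $S=S_\varepsilon$. Let $\LL^{(r)}$ have characteristic function $h_\varepsilon(r\,\cdot)$, $r\geqslant1$, and put
\[
\PP=\tfrac23\,\delta_0+\tfrac13\,\LL^{(1)},\qquad\QQ_r=\tfrac13\big(\delta_0+\LL^{(1)}+\LL^{(r)}\big).
\]
On $S\times S$, we have $c_\PP(s,t)=\frac29+\frac13h_\varepsilon(s+t)$ and $c_{\QQ_r}(s,t)=c_\PP(s,t)+\frac13h_\varepsilon(r(s+t))$. So $\Vert V_{\QQ_r}-V_\PP\Vert\rightarrow0$ by \eqref{norms}, although $(\QQ_r)$ is not tight.

\subsection{Proof of Theorem \ref{periodic}}

Assume (ii). Let $\PP$ be uniform on $[0,2\pi]^d$, $u\in S$ and $d\QQ=(1+\theta\cos\langle u,\cdot\rangle)d\PP$. By \eqref{norms},
\[
\Vert m_\PP-m_\QQ\Vert^2_{\mathcal{H}}=\frac{\theta^2}{2}\lambda_u,\qquad
\Vert V_\PP-V_\QQ\Vert^2=\frac{\theta^2}{2}\sum_{s+t=u}\lambda_s\lambda_t+\frac{\theta^4}{4}\lambda_u^2.
\]
Letting $\theta\rightarrow0$ gives (i) with $C=\kappa^{-2}$.

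Assume (i). After rescaling $K$, we may suppose that $\sum_s\lambda_s=1$ and $C\geqslant1$. If (ii) fails at $\PP$, there are distributions $\QQ_r$ such that $a_r=\Vert m_\PP-m_{\QQ_r}\Vert_{\mathcal{H}}\in]0,2]$ and $\Vert V_\PP-V_{\QQ_r}\Vert=o(a_r)$. Put $D_r=(\varphi_{\QQ_r}-\varphi_\PP)/a_r$. Then $\sum_u\lambda_u\vert D_r(u)\vert^2=1$, while
\begin{equation}\label{vr}
\frac{(c_{\QQ_r}-c_\PP)(s,t)}{a_r}=D_r(s+t)-\varphi_\PP(t)D_r(s)-\varphi_{\QQ_r}(s)D_r(t)
\end{equation}
tends to $0$ in $L^2(\Lambda\otimes\Lambda)$, and so at every point of $S\times S$.

By (i), each $u\in S$ is a sum $s+t$ with $s,t\in S$. For this pair, $N_{\QQ_r}-N_\PP$ and $\Delta_{\QQ_r}-\Delta_\PP$ are $o(a_r)$, and $\Delta_\PP>0$. Hence \eqref{formula} gives $D_r(u)\rightarrow0$. For fixed $t\in S$, \eqref{vr} now yields
\[
\sum_s\lambda_s\vert D_r(s+t)-\varphi_\PP(t)D_r(s)\vert^2\longrightarrow0.
\]
We apply this to $t$ and to $-t$ in the identity
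\begin{eqnarray*}
(1-\vert\varphi_\PP(t)\vert^2)D_r(u)&=&\big[D_r(u)-\varphi_\PP(t)D_r(u-t)\big]\\
&&+\,\varphi_\PP(t)\big[D_r(u-t)-\varphi_\PP(-t)D_r(u)\big].
\end{eqnarray*}
Since $\vert\varphi_\PP(t)\vert<1$, we obtain
\begin{equation}\label{min}
\sum_u\min(\lambda_u,\lambda_{u-t})\vert D_r(u)\vert^2\longrightarrow0.
\end{equation}
Choose a finite set $F\subset S$ such that $\eta=\sum_{t\notin F}\lambda_t<1/(4C)$. For every $u$,
\[
\lambda_u\leqslant C\sum_{s+t=u;\ s,t\notin F}\lambda_s\lambda_t+2C\sum_{t\in F}\min(\lambda_u,\lambda_{u-t}).
\]
This is obvious if $\lambda_{u-t}\geqslant\lambda_u$ for some $t\in F$, and it follows from (i) otherwise. Multiplying by $\vert D_r(u)\vert^2$, summing over $u$, and using \eqref{min} and then \eqref{vr}, we get
\[
1\leqslant C\sum_{s,t\notin F}\lambda_s\lambda_t\vert D_r(s+t)\vert^2+o(1)\leqslant C\big(2\sqrt\eta+o(1)\big)^2+o(1).
\]
This contradicts $4C\eta<1$.

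\subsection{Proof of Theorem \ref{test}}

For a distribution $\MM$, put $\psi_\MM(x)=(\Phi(x)-m_\MM)^{\otimes2}-V_\MM$, and let $\Upsilon_\MM$ be the covariance operator of $\psi_\MM(X)$, $X\sim\MM$. For every distribution $\QQ$,
\begin{equation}\label{lin}
V_\QQ-V_\MM=\int\psi_\MM\,d\QQ-(m_\QQ-m_\MM)^{\otimes2}.
\end{equation}
With independent centered Gaussian elements $G_j$ of covariances $\Upsilon_{\MM_j}$, let
\[
W(\MM_1,\cdots,\MM_k)=\sum_{j\neq\ell}\rho_\ell\Vert\rho_j^{-1/2}G_j-\rho_\ell^{-1/2}G_\ell\Vert^2.
\]
If $\MM$ is absolutely continuous, then $\Upsilon_\MM\neq0$. Otherwise $\Phi(X)$ would take at most two values, whereas $\Phi(x)=\Phi(y)$ forces $\langle s,x-y\rangle\in2\pi\Z$ for $s\in S^*$. For absolutely continuous arguments, $W$ is therefore a nonzero, nonnegative Gaussian quadratic form. Its distribution function is continuous, and strictly increasing on $[0,+\infty[$.

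\bigskip

\noindent\textbf{First step:} the permutation critical value of $n\widehat T_n$ converges almost surely to the $(1-\alpha)$-quantile $q_\alpha>0$ of $W(\MM,\cdots,\MM)$, where $\MM=\sum_j\rho_j\PP_j$.

\bigskip

\noindent Let $\widehat\MM$ be the pooled empirical distribution, $\PP_j^*$ that of the $j$-th permuted sample, and $\mathbb{E}^*$ the expectation given the data. Almost surely, $\widehat\MM\rightarrow\MM$ weakly and $\psi_{\widehat\MM}\rightarrow\psi_\MM$ uniformly. For a bounded map $g$ with values in a Hilbert space, sampling without replacement gives
\begin{equation}\label{var}
\mathbb{E}^*\Big\Vert\int g\,d(\PP_j^*-\widehat\MM)\Big\Vert^2\leqslant\frac1{n_j}\int\Vert g\Vert^2d\widehat\MM.
\end{equation}
By \eqref{lin} and \eqref{var}, $\sqrt n\,(V_{\PP_j^*}-V_{\widehat\MM})$ differs from $U_j=\sqrt n\int\psi_{\widehat\MM}\,d\PP_j^*$ by a term which tends to $0$ in conditional probability. The $U_j$ are centered, with cross-covariances $\frac n{n-1}(\delta_{j\ell}\pi_j^{-1}-1)\Upsilon_{\widehat\MM}$.

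A continuous linear form in $(U_1,\cdots,U_k)$ is a sum $\sum_ib_n(i,\sigma(i))$, where $\sigma$ is a uniform permutation and $\max\vert b_n\vert=O(n^{-1/2})$. By Hoeffding's combinatorial central limit theorem \cite{hoeffding}, such a centered sum is asymptotically normal as soon as its variance converges. Tightness follows from \eqref{var} applied to $g=(I-\Pi)\psi_{\widehat\MM}$, for finite-rank projectors $\Pi$ increasing to the identity. Hence $(U_1,\cdots,U_k)$ has a Gaussian limit with cross-covariances $(\delta_{j\ell}\rho_j^{-1}-1)\Upsilon_\MM$. The common term $-\Upsilon_\MM$ cancels in the differences $U_j-U_\ell$, which proves the first step.

\bigskip

\noindent\textbf{Second step:} the power tends to $1$ if and only if $\textrm{MMVD}>0$.

\bigskip

\noindent If $\textrm{MMVD}>0$, the law of large numbers gives $n\widehat T_n\rightarrow+\infty$. If $\textrm{MMVD}=0$, then \eqref{lin} and the central limit theorem in Hilbert spaces give $n\widehat T_n\stackrel{\mathscr{D}}{\rightarrow}W(\PP_1,\cdots,\PP_k)$. The power then tends to
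\begin{equation}\label{power}
\Pr\big(W(\PP_1,\cdots,\PP_k)>q_\alpha\big)<1.
\end{equation}
Together with Theorem \ref{main}, this proves (i) and the first assertion of (ii).

\bigskip

\noindent\textbf{Third step:} the second assertion of (ii).

\bigskip

\noindent Suppose that $S\cap\Sigma$ is not dense in $S$. Take $\PP_1=\LL_\theta$ and $\PP_2=\cdots=\PP_k=\LL_{-\theta}$, as constructed with $u\in S$ in the proof of Theorem \ref{main}. Then $\textrm{MMVD}=0<\textrm{GMMD}$. The GMMD statistic has a positive limit, and its permutation critical value is $O(1/n)$ by \eqref{var}. So the GMMD test is consistent.

As $\theta\rightarrow0$, the $\PP_j$ and $\MM$ tend to $\LL$ in total variation. Their operators $\Upsilon$ then tend to $\Upsilon_\LL$ in trace norm, and both $W(\PP_1,\cdots,\PP_k)$ and $W(\MM,\cdots,\MM)$ converge in distribution to $W(\LL,\cdots,\LL)$. The probability \eqref{power} therefore tends to $\alpha$, and it is less than $\alpha+\eta$ for a small enough fixed $\theta>0$.

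\end{document}
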